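# The Exact Width Needed to Train Deep Linear ResNets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how narrow an $L$-hidden-layer linear residual network (ResNet) with $d$ inputs and $k$ outputs can be. Zou, Long and Gu (2020) constructed fixed input and output transformations of width $d+k$ for which gradient descent (GD) converges in a number of iterations independent of $L$. We prove that this width is exactly optimal. For every pair of narrower transformations, there is a one-example training set on which GD and stochastic gradient descent (SGD), with step size $O(1/L)$, do no better than the zero predictor for $e^{\Omega(L)}$ iterations. If $d\ge k$ and $L$ is even, there is an explicit training set on which no choice of step sizes or momentum leads to convergence. Under the usual descent inequality, a lower bound of $e^{\Omega(\sqrt L)}$ holds for every well-conditioned initialization. For scalar outputs we also determine exactly which transformations let gradient flow fit all labels. In particular, for data of rank $r$, Gaussian transformations do so if and only if the width is at least $r+1$.

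## 1 Introduction

Convergence proofs for neural networks usually assume that the network is wide, and it is rarely known how much of this width the optimizer needs. Deep linear networks isolate the question. Once their width reaches the input and output dimensions, more neurons add no expressive power, so any further need for width comes from optimization.

For the linear ResNets of Hardt & Ma (2017), Bartlett et al. (2019) showed that GD from zero initialization learns positive definite targets but can fail on targets with a negative eigenvalue. Zou et al. (2020) avoided this failure by placing wider hidden layers between fixed input and output transformations. With Gaussian transformations they need width $\tilde\Omega(kr\kappa^2+d)$, where $\kappa$ is the condition number of the data covariance. With their *modified identity transformations*, which put the inputs and outputs on disjoint coordinates, width $d+k$ is enough.

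One might expect better transformations to save neurons. Width $\max\{d,k\}$ already represents every linear map, and the known counterexample relies on a symmetry that generic transformations destroy.

In this paper, we show that no neuron can be saved. Our main argument has two steps. First, below width $d+k$, a network with invertible layers cannot output zero. Brouwer's theorem then gives a label that points opposite to the network's output. Second, until GD beats the zero predictor, its path length grows only logarithmically in time, so the layers stay invertible for exponentially many iterations. Our contributions are as follows.

- For $d\ge k$, even depth and any transformations of width below $d+k$, we construct data on which every method that moves in the span of its gradients fails forever.
- For all $d$ and $k$, and any transformations of width below $d+k$, we prove that gradient flow fails on some label and that GD and SGD need $e^{\Omega(L)}$ iterations. A weaker bound for GD covers general initializations and trained input and output layers.
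- Below width $r+k$, we show that labels of low rank lose the depth-independent linear rate, whatever the transformations are.
- For $k=1$, we prove that our obstruction is the only one for gradient flow, at every depth and every scale.

### 1.1 Additional related work

The closest lower bounds are those of Bartlett et al. (2019) and Shamir (2019). The former use a symmetry of square networks with identity transformations, and Zou et al. (2020) observe that padding those transformations with zeros does not help. Our Theorem 3.1 builds on this idea by finding a symmetry for arbitrary transformations. Shamir proves bounds exponential in depth for networks of width one.

Du & Hu (2019), Hu et al. (2020) and Marion & Chizat (2024) study Gaussian, orthogonal and near-identity hidden layers. Wu et al. (2019) obtain convergence by training an output layer initialized at zero. Min et al. (2021) and Zhang & Peyré (2026) derive two-layer convergence from conserved quantities. Al Mamun et al. (2027) find the worst-case rate over all deep networks with given layer imbalances. To our knowledge, no earlier lower bound covers all transformations of width $d+k-1$ in deep networks.

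Yarotsky (2024) used the Borsuk–Ulam theorem and compactness to find unlearnable targets for models with fewer parameters than target dimensions. We follow the same strategy, but our networks are overparameterized, so the obstruction is different. We also use balancedness (Arora et al., 2018; Du et al., 2018), its approximate form for GD (Arora et al., 2019), rank preservation along gradient flow (Bah et al., 2022), and Łojasiewicz's method for bounding path length. We prove the versions that we need.

### 1.2 Notation

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\sigma_j$ for the $j$-th largest singular value. For a vector or a tuple of matrices, $\|\cdot\|$ is the Euclidean norm of all entries. For a full-rank matrix, $\operatorname{cond}$ is the ratio of its extreme singular values. We set $\log^+x=\max\{\log x,0\}$.

## 2 Problem Setup

**Model.** Let $A\in\mathbb R^{m\times d}$ and $B\in\mathbb R^{k\times m}$. Let $X\in\mathbb R^{d\times n}$ have rank $r\ge1$, and put $\kappa=\|X\|_2^2/\sigma_r^2(X)$. For $L\ge2$ and hidden weights $W=(W_1,\dots,W_L)$, define
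$$M_l=I+W_l,\qquad M_{j:i}=M_j\cdots M_i,\qquad V=M_{L:1},\qquad F=BVAX .$$
Empty products equal $I$. We assume $\operatorname{rank}B=k$ and $\operatorname{rank}(AX)=r$, since otherwise some linear targets cannot be represented.

Let $\mathcal A$ be the column space of $AX$ and $\mathcal B$ the row space of $B$. Their *overlap* is
$$s=\dim(\mathcal A\cap\mathcal B)\ge r+k-m .$$
We also write $q=\min\{r,k\}$ and $\mu=\sigma_k(B)\,\sigma_r(AX)$.

**Loss Function.** The loss is $\ell(W)=\frac12\|F-Y\|_F^2$. We take $Y$ in $\mathcal Y=\{\Phi X:\Phi\in\mathbb R^{k\times d}\}$, so the minimum loss is zero. This loses no generality, because projecting $Y$ onto $\mathcal Y$ changes $\ell$ by a constant.

For $\rho>0$, let $\mathbb S_\rho=\{Y\in\mathcal Y:\|Y\|_F=\rho\}$. On this sphere the zero predictor has loss $\rho^2/2$. We write $\bar\ell$ for the largest initial loss over $\mathbb S_\rho$.

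**Algorithm.** Unless stated otherwise, $A$ and $B$ are fixed and training starts at $W=0$. Gradient flow (GF) is $\dot W=-\nabla\ell(W)$. GD is $W^{(t+1)}=W^{(t)}-\eta\nabla\ell(W^{(t)})$, and $\ell_t=\ell(W^{(t)})$. A GD step from $W$ satisfies the *descent inequality* if
$$\ell\big(W-\eta'\nabla\ell(W)\big)\le\ell(W)-\tfrac{\eta'}2\|\nabla\ell(W)\|^2\qquad\text{for all }\eta'\in[0,\eta].\tag{D}$$
This holds whenever the Hessian has norm at most $1/\eta$ along the step.

## 3 Main Theory

Our benchmark is the following result of Zou et al. (2020, Theorem 3.1 and Section 4). Let $m=d+k$, $A=[I_d,0]^\top$ and $B=\alpha[0,I_k]$, with $\alpha\ge C\rho\|X\|_2/\sigma_r^2(X)$ for an absolute constant $C$. For every $L$ and every $Y$ with $\|Y\|_F\le\rho$, GD with a step size of order $1/(L\alpha^2\|X\|_2^2)$ reaches loss $\epsilon$ in $O(\kappa\log(\rho^2/\epsilon))$ iterations. By their smoothness lemma, every step satisfies (D).

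### 3.1 Non-convergence for all step sizes

**Theorem 3.1.** Let $k\le d\le m<d+k$ and $\rho>0$, and let $A,B$ have full rank. There is an $X\in\mathbb R^{d\times k}$ of rank $k$, with $\kappa\le\operatorname{cond}(A)^2\operatorname{cond}(B)^2$, such that the following holds for $Y=-\rho I_k$ and every even $L$. Any sequence with $W^{(0)}=0$ and $W^{(t+1)}\in\operatorname{span}\{\nabla\ell(W^{(j)}):j\le t\}$ satisfies
$$\ell(W^{(t)})\ge\frac{d+k-m}{k}\cdot\frac{\|Y\|_F^2}2\qquad\text{for all }t .$$

The theorem covers arbitrary step size schedules, line search, momentum and weight decay on $W$. Since $\rho$ is arbitrary, enlarging the scale of $B$ does not help.

### 3.2 Exponential lower bounds for GD and SGD

The next theorem has no condition on the order of $d$ and $k$ or on the parity of $L$. It also lets $A$ and $B$ be designed with knowledge of $X$, $\rho$ and $L$.

**Theorem 3.2.** Suppose $s\ge1$, which always holds when $m<r+k$. Let $\rho>0$.

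(a) There is a $Y\in\mathbb S_\rho$ on which GF has loss at least $\rho^2/2$ at all times.

(b) Let $L\ge48\sqrt q$ and $\eta\bar\ell\le1/32$, and let $T$ be a positive integer with
$$T\le\frac1{\eta L\bar\ell}\exp\Big(\frac{L}{32\sqrt q}\Big).$$
If the first $T$ steps of GD satisfy (D) for every $Y\in\mathbb S_\rho$, then some $Y\in\mathbb S_\rho$ has $\ell_t\ge\rho^2/2$ for all $t\le T$.

For a single example we can prove (D) at step sizes of order $1/L$. This gives an unconditional bound.

**Corollary 3.3.** Let $m<d+k$, $\operatorname{rank}A=d$, $\operatorname{rank}B=k$ and $\rho>0$. There are an input $x$ and a constant $c>0$, both independent of $L$, with the following property. For every $L\ge48$ and $\eta\le c/L$, there is a label $y$ of norm $\rho$ such that GD on the example $(x,y)$ has
$$\ell_t\ge\rho^2/2\qquad\text{for all }t\le\frac{c}{\eta L}\,e^{L/32}.$$

**Remark 3.4.** On $n$ copies of $(x,y)/\sqrt n$, SGD with any minibatch size coincides with this run of GD. Hence the corollary also applies to SGD. Removing one neuron from the benchmark turns a depth-independent iteration count into an exponential one, however the transformations are redesigned.

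Breaking the symmetry of the initialization does not remove the obstruction.

**Theorem 3.5.** Let $m<r+k$. Start GD from any weights, independent of $Y$, for which all singular values of all $M_l$ lie in $[\lambda,\Lambda]$ with $\lambda>0$. The matrices $A,B$ may be trained as well, provided that initially $\sigma_d(A),\sigma_k(B)\ge\lambda$. Let $T$ be a positive integer, and suppose
$$N:=\frac\lambda\Lambda\sqrt{L/q}\ge24,\qquad \eta\bar\ell\le\frac{\lambda^2}{32},\qquad T\le\frac{\Lambda^2}{\eta L\bar\ell}\,e^{N/16}.$$
If the first $T$ steps satisfy (D) for every $Y\in\mathbb S_\rho$, then some $Y\in\mathbb S_\rho$ has $\ell_t\ge\rho^2/2$ for all $t\le T$.

This includes orthogonal and near-identity initializations. The zero output layer of Wu et al. (2019) escapes the theorem because it is rank deficient.

### 3.3 Slow convergence on fixed labels

The hard training sets above depend on the network, and we do not claim that they are typical. The next bound applies to labels fixed in advance.

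**Theorem 3.6.** Suppose $\operatorname{rank}Y<s$. Then the loss of GF does not decay exponentially. Moreover, if $\eta\ell_0\le1/32$, $1\le T\le e^{2L-1}$, and the first $T$ steps of GD satisfy (D), then
$$\sum_{t<T}\ell_t\ge\min\Big\{\frac{1+\log T}{128\,\eta L},\ \frac{\mu^2\sqrt T}4\Big\}.$$
If also $Y=0$, then $\ell_t\le m/(\eta Lt)$ for $1\le t\le T$.

With $\eta L$ fixed, a depth-independent linear rate would bound this sum uniformly in $L$ and $T$. The theorem rules out even a depth-independent rate $t^{-p}$ with $p>1$. The case $Y=0$ shows that the exponent $1$ is sharp.

## 4 Discussion on Different Transformations

**Gaussian transformations.** Let $A,B$ have independent centered Gaussian entries, with one positive variance for each matrix. If $\max\{r,k\}\le m<r+k$, then Theorem 3.6 applies with probability one to every label matrix of rank below $r+k-m$. So the Gaussian width in Zou et al. (2020) cannot be reduced below $r+k$. For scalar outputs and GF, this bound is attained.

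**Theorem 4.1.** Let $k=1$ and $L\ge2$. The loss of GF tends to zero for every $Y\in\mathcal Y$ if and only if $s=0$. In that case it decays exponentially whenever $Y\ne0$.

Gaussian transformations have $s=0$ almost surely once $m\ge r+1$. Thus $r+1$ is their exact threshold, with no condition on $\kappa$, $n$, $L$ or the scale. We do not bound the rate in Theorem 4.1 uniformly in these quantities.

**Anisotropic output transformations.** The assumption $d\ge k$ in Theorem 3.1 cannot be dropped. In the following network of width $d+k-1$, GF fails by Theorem 3.2(a), yet discretization error eventually rescues GD.

**Proposition 4.2.** Let $d=1$, $m=k\ge2$ and $L=2$. Let $B$ be invertible, and let $A=a$ be a unit vector that is not an eigenvector of $B^\top B$. On every training set, GD with any sufficiently small constant step size has $\ell_t\to0$.

## 5 Conclusion

We showed that $d+k$ is the smallest width at which fixed input and output transformations give a depth-independent convergence guarantee for all labels of a given size. For scalar outputs, trivial overlap is necessary and sufficient for GF to fit all labels. We leave open whether it is sufficient at every scale when $k\ge2$ and $L\ge3$.

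## A Proof of Main Theorems

Let $\Gamma=B^\top(F-Y)(AX)^\top$, so that the gradient in layer $l$ is $\nabla_l=M_{L:l+1}^\top\Gamma M_{l-1:1}^\top$. Let $\xi=\ell-\frac12\|Y\|_F^2$ be the excess loss over the zero predictor. Then
$$\langle\nabla_l,M_l\rangle=\langle F-Y,F\rangle=\xi+\tfrac12\|F\|_F^2.\tag{A.1}$$
For GD, write $\Delta_t=\|W^{(t+1)}-W^{(t)}\|$ and $P_t=\sum_{j<t}\Delta_j$. When $A,B$ are trained, these lengths include their changes. Inequality (D) gives
$$\Delta_t^2\le2\eta(\ell_t-\ell_{t+1}).\tag{A.2}$$
GF exists for all time, because its length on $[t,t+1]$ is at most $\sqrt{\ell(W(t))}$.

We use six lemmas, proved in Appendix B. The first two give the topological obstruction.

**Lemma A.1.** Let $s\ge1$ and start from $W=0$. Along GF, and along the segments joining consecutive GD iterates, $V$ maps $\mathcal A+\mathcal B$ into itself and $\sigma_s(F)\ge\mu\,\sigma_m(V)$.

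**Lemma A.2.** Let $H:[0,T]\times\mathbb S_\rho\to\mathcal Y\setminus\{0\}$ be continuous, with $H(0,\cdot)$ constant. Then for some $Y\in\mathbb S_\rho$, the matrix $H(T,Y)$ is a negative multiple of $Y$.

The next two keep the layers invertible.

**Lemma A.3.** Start from $W=0$.

(a) Along GF, $M_{l+1}^\top M_{l+1}=M_lM_l^\top$, every $M_l$ is invertible, and $|\frac d{dt}\log\det M_1|\le\sqrt m\,\|M_{L:3}\|_2\|\Gamma\|_F$.

(b) If the first $t$ steps of GD satisfy (D), then at $W^{(t)}$,
$$\sum_{l<L}\|M_{l+1}^\top M_{l+1}-M_lM_l^\top\|_2\le4\eta\ell_0 .$$
If also $\eta\ell_0\le1/32$ and $P_t\le\sqrt L/4$, then $\sigma_m(M_l)\ge1/2$ for every $l$.

**Lemma A.4.** Start GD with $\|M_l\|_2\le\Lambda$ for all $l$, with $A,B$ fixed or trained. Suppose that the first $T$ steps satisfy (D) and that $\xi_T\ge0$. Then
$$P_T\le2\Lambda\sqrt{q/L}\,\Big(3+2\log^+\frac{\eta LT\ell_0}{\Lambda^2}\Big),$$
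provided that the right side is at most $\Lambda\sqrt L$.

The last two are used when there is one example or one output.

**Lemma A.5.** Let $X=x$ be a single input with $0\ne Ax\in\mathcal B$. There is a $c>0$, depending only on $A,B,x,\rho$, such that for all $L\ge2$, $\eta\le c/L$ and $\|y\|\le\rho$, every GD step satisfies (D) and the iterates are bounded.

**Lemma A.6.** Let $a$ be a unit vector, and let $C$ be symmetric with $v^\top Cv=\|v\|^2$ for all $v\perp a$. Then
$$C=I+az^\top+za^\top,\qquad z=(C-I)a-\tfrac12\big(a^\top(C-I)a\big)a .$$
The only eigenvalues that can differ from $1$ are $\lambda_{1}=1+a^\top z+\|z\|\ge1$ and $\lambda_2=1+a^\top z-\|z\|\le1$. If $\lambda_1>1$, then $a=\sqrt p\,v_1+\sqrt{1-p}\,v_2$ for corresponding orthonormal eigenvectors, where $p=(\lambda_1-1)/(\lambda_1-\lambda_2)$. The second term is absent if $p=1$.

### A.1 Proof of Theorem 3.1

Take principal vectors of the column space of $A$ and of $\mathcal B$. These are orthonormal vectors $a_1,\dots,a_k$ in the former and an orthonormal basis $b_1,\dots,b_k$ of the latter, with $a_i^\top b_j=0$ for $i\ne j$. The two spaces intersect in dimension at least $d+k-m$, so $a_i=b_i$ for at least that many indices.

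Let $J$ be the orthogonal reflection whose $(-1)$-eigenspace is spanned by the vectors $a_i-b_i$. It has at most $m-d$ negative eigenvalues. Since $(a_i+b_i)^\top(a_j-b_j)=0$ for all $i,j$, we have $Jb_i=a_i$.

Hence there is an $X$ with $AX=JB^\top$. It satisfies $\|X\|_2\le\|B\|_2/\sigma_d(A)$ and $\sigma_k(X)\ge\sigma_k(B)/\|A\|_2$, which gives the bound on $\kappa$. Its columns are independent, so $Y=-\rho I_k$ belongs to $\mathcal Y$.

Now $F=BVJB^\top$. Consider the linear isometry $\mathcal R(W)_l=JW_{L+1-l}^\top J$. It sends $V$ to $JV^\top J$, and therefore sends $F$ to $F^\top$. Since $Y$ is symmetric, $\ell\circ\mathcal R=\ell$. Thus the gradient at a fixed point of $\mathcal R$ is also fixed by $\mathcal R$. By induction, every iterate is a fixed point.

At a fixed point with $L$ even, $M_{L:L/2+1}=JM_{L/2:1}^\top J$. So
$$F=Z^\top JZ,\qquad Z=M_{L/2:1}JB^\top .$$
This symmetric $k\times k$ matrix has at most $m-d$ negative eigenvalues. Consequently $F+\rho I$ has at least $d+k-m$ eigenvalues that are at least $\rho$, and $\ell\ge(d+k-m)\rho^2/2$. ∎

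### A.2 Proof of Theorem 3.2 and Corollary 3.3

**Part (a).** Let $H(t,Y)$ be the output of GF at time $t$ on label $Y$. It is continuous, and it is nonzero by Lemmas A.1 and A.3(a). By Lemma A.2, the compact set
$$\{Y\in\mathbb S_\rho:\ell(W(T))\ge\rho^2/2\}$$
is nonempty for every $T$. These sets decrease with $T$, so they have a common point.

**Part (b).** Interpolate the GD weights linearly between integer times, and let $H(\tau,Y)$ be the output at time $\tau\in[0,T]$. This map is continuous. We show that it is nonzero on each interval $[t,t+1]$ with $t<T$.

If $\xi_t<0$, then (D) keeps the loss below $\rho^2/2$ on the whole interval. So the output is nonzero.

If $\xi_t\ge0$, then Lemma A.4 with $\Lambda=1$ gives
$$P_t\le2\sqrt{q/L}\,\Big(3+\frac L{16\sqrt q}\Big)\le\frac{\sqrt L}4 .$$
By Lemma A.3(b), every layer has smallest singular value at least $1/2$ at time $t$. By (A.2), $\Delta_t\le1/4$. So the layers are invertible throughout the interval, and Lemma A.1 shows that the output is nonzero.

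Lemma A.2 now gives a label with $\ell_T\ge\rho^2/2$. The earlier losses are at least as large, by (D).

**The corollary.** Since $m<d+k$, there is an $x$ with $0\ne Ax\in\mathcal B$. For this input, $r=q=s=1$. Take $c$ from Lemma A.5, reduced so that $c\bar\ell\le1$. Then $\eta\bar\ell\le1/48$, and part (b) applies. ∎

### A.3 Proof of Theorem 3.5

We repeat the proof of Theorem 3.2(b). Only the case $\xi_t\ge0$ changes. Here Lemma A.4 gives
$$P_t\le\frac{2\lambda}N\Big(3+\frac N8\Big)\le\frac\lambda2,$$
and (A.2) gives $\Delta_t\le\lambda/4$. Hence every trained matrix keeps full rank on $[t,t+1]$. By Sylvester's rank inequality, $\operatorname{rank}F\ge k+r-m\ge1$ on that interval. ∎

### A.4 Proof of Theorem 3.6

Since $\operatorname{rank}Y<s$, Lemma A.1 gives
$$\ell\ge\tfrac12\sigma_s(F)^2\ge\tfrac12\mu^2\sigma_m(V)^2.\tag{A.3}$$

**Gradient flow.** Suppose the loss decays exponentially. Then the trajectory has finite length and $\|\Gamma\|_F$ is integrable. By Lemma A.3(a), the layers are bounded and their determinants stay away from zero. So $\sigma_m(V)$ stays away from zero, contradicting (A.3).

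**Lower bound for GD.** Let $h=1+\log T\le2L$, and suppose $\sum_{t<T}\ell_t<h/(128\eta L)$. The Cauchy–Schwarz inequality, (A.2) and summation by parts give
$$P_T^2\le h\sum_{t<T}(t+1)\Delta_t^2\le2\eta h\sum_{t<T}\ell_t\le\frac{h^2}{64L}\le\frac L{16}.$$
By Lemma A.3(b), at time $T$,
$$\sigma_m(M_l)\ge\max\{1-\|W_l\|_2,\ 1/2\}\ge e^{-2\|W_l\|_2}.$$
Also $\sum_l\|W_l\|_2\le\sqrt L\,P_T\le h/8$, so $\sigma_m(V)\ge e^{-h/4}$. By (A.3), $\ell_T\ge\mu^2/(4\sqrt T)$. Therefore $\sum_{t<T}\ell_t\ge T\ell_T\ge\mu^2\sqrt T/4$.

**Upper bound for $Y=0$.** By (A.1), $\langle\nabla_l,M_l\rangle=2\ell\ge0$. Thus $\sum_l\|M_l\|_F^2$ increases by at most $\Delta_t^2$ in step $t$, and stays below $2Lm$ by (A.2). The Cauchy–Schwarz inequality gives $\|\nabla\ell\|^2\ge2L\ell^2/m$.

By (D), $\ell_{t+1}\le\ell_t-\eta L\ell_t^2/m$. Hence $1/\ell_t$ grows by at least $\eta L/m$ per step while the loss is positive. ∎

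### A.5 Proof of Theorem 4.1

Necessity is Theorem 3.2(a). Suppose $s=0$, and let $b=B^\top/\|B\|_2$. Write $\Gamma=b\gamma^\top$. Then $\gamma\in\mathcal A$ and $\|\gamma\|^2\ge2\mu^2\ell$.

**Reduced equations.** Let $C=M_1^\top M_1$. By Lemma A.3(a), $V=OC^{L/2}$ with $O$ orthogonal, and
$$M_{l:1}^\top M_{l:1}=C^l,\qquad M_{L:l+1}M_{L:l+1}^\top=OC^{L-l}O^\top .$$
With the unit vector $\omega=O^\top b$, the flow gives
$$\dot C=-C^{L/2}\omega\gamma^\top-\gamma\omega^\top C^{L/2},\qquad O^\top\dot V=-\sum_{l=1}^LC^{L-l}\omega\gamma^\top C^{l-1}.\tag{A.4}$$
Put $K=\omega^\top C^{L-1}\omega=\|M_{L:2}^\top b\|^2$. The first layer alone yields
$$-\dot\ell\ge K\|\gamma\|^2\ge2\mu^2K\ell.\tag{A.5}$$

**An invariant.** For $v\perp b$ we have $v^\top M_L=v^\top$ at all times. Since $M_LM_L^\top=OCO^\top$, Lemma A.6 applies and gives $C=I+\omega z^\top+z\omega^\top$.

Since $s=0$, we can choose $\nu\perp\mathcal A$ with $b^\top\nu\ne0$. Then $M_1\nu=\nu$ at all times, so
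$$0=\nu^\top(C-I)\nu=2(\omega^\top\nu)(z^\top\nu).$$
Both factors are real analytic in time, and $\theta:=\omega^\top\nu$ is nonzero initially. Hence $z^\top\nu=0$ at all times, and $(C-I)\nu=\theta z$.

For $j\ge1$ it follows that
$$\omega^\top(C-I)^j\nu=\theta\,\omega^\top(C-I)^{j-1}z=\tfrac\theta2\operatorname{tr}\big[(C-I)^j\big].$$
By polynomial interpolation, $\omega^\top f(C)\nu=\frac\theta2(f(\lambda_1)+f(\lambda_2))$ for every function $f$. Define $R=b^\top V\nu$. Using (A.4) and $\gamma^\top\nu=0$, we obtain
$$R=\tfrac\theta2\big(\lambda_1^{L/2}+\lambda_2^{L/2}\big),\qquad \dot R=-\theta\sum_{l=2}^L(\omega^\top C^{L-l}\omega)\,\gamma^\top(I+C+\dots+C^{l-2})z.\tag{A.6}$$
Thus $\dot R$ equals $R$ times a continuous function, and $R$ never vanishes.

**Case 1: $\xi<0$ at some time.** From then on $\|F\|_F$ is bounded below. So $\omega^\top C^L\omega=\|V^\top b\|^2\ge c_0$ for some $c_0>0$. If $\lambda_1\le2$, then $K\ge c_0/2$. If $\lambda_1>2$, then $p\ge1/2$ in Lemma A.6, and $K\ge p\lambda_1^{L-1}\ge1$. By (A.5), the loss decays exponentially.

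**Case 2: $\xi\ge0$ at all times.** By (A.1), $\frac d{dt}\|M_l\|_F^2\le-\|F\|_F^2$. So the weights are bounded, and $\|F\|_F^2$ is integrable and Lipschitz in time. Hence $F\to0$. This proves the claim if $Y=0$. We show that $Y\ne0$ is impossible in this case.

If $Y\ne0$, then $\gamma\to\gamma_\infty\ne0$. By (A.5), $K$ is integrable. It is also Lipschitz, so $K\to0$, and therefore $C\omega\to0$. Lemma A.6 gives
$$z=-\omega/2+o(1),\qquad C=I-\omega\omega^\top+o(1),\qquad\lambda_1\to1,\quad\lambda_2\to0 .$$
Substituting into (A.6) gives $\dot R/R=\gamma_\infty^\top\omega+o(1)$.

Let $S=C^{L/2}$ and let $\Xi=O^\top\dot O$, which is skew-symmetric. Differentiating $V=OS$ and using (A.4) gives
$$\Xi S+S\Xi=O^\top\dot V-\dot V^\top O=\gamma\omega^\top-\omega\gamma^\top+o(1).$$
All eigenvalues of $S$ but one tend to $1$, so reading this equation in an eigenbasis of $S$ shows that $\Xi$ is bounded. Applying it to $\omega$, and using $\Xi\omega\perp\omega$, gives
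$$\dot\omega=-\Xi\omega=-\gamma_\infty+(\gamma_\infty^\top\omega)\omega+o(1).$$
The cosine $u=\gamma_\infty^\top\omega/\|\gamma_\infty\|$ therefore satisfies $\dot u=-\|\gamma_\infty\|(1-u^2)+o(1)$. So $u\to1$ or $u\to-1$.

If $u\to1$, then $|R|\to\infty$, although the weights are bounded. If $u\to-1$, take a unit eigenvector $v_2=\omega+o(1)$ for the simple eigenvalue $\lambda_2$. By (A.4),
$$\dot\lambda_2=-2\lambda_2^{L/2}(v_2^\top\omega)(v_2^\top\gamma)>0$$
at all large times. This contradicts $0<\lambda_2\to0$. ∎

### A.6 Proof of Proposition 4.2

Since $d=1$, the loss is that of a single example $(x,y)$ with $x=\|X\|_F$. Write $M=M_2$, $w=M_1a$ and $g=\eta xB^\top(xBMw-y)$. A GD step is
$$M'=M-gw^\top,\qquad w'=w-M^\top g .$$
For small $\eta$, Lemma A.5 gives (D) and bounded iterates. Since the loss decreases, we may also assume $\|g_t\|\le1/2$ for all $t$.

Let $\nu=M^{-\top}w$ and $\beta=g^\top\nu$, so that $\nu_0=a$. Direct calculation gives
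$$\det M'=(1-\beta)\det M,\qquad \nu'=\frac{1-\|g\|^2}{1-\beta}\,\nu-g,$$
$$1-\|\nu'\|^2=\frac{1-\|g\|^2}{(1-\beta)^2}\Big[(1-\|\nu\|^2)+\big(\|g\|^2\|\nu\|^2-\beta^2\big)\Big].\tag{A.7}$$
By induction, $\|\nu_t\|\le1$ and $M$ stays invertible.

Suppose $\ell_t\not\to0$. Then $\|g_t\|$ is bounded below, and (A.2) forces $w_t\to0$. So $g_t\to g_\infty\ne0$, and $g_0-g_\infty=\eta x^2B^\top Ba$. Put $\varepsilon=\|g_\infty\|$ and $u_t=g_\infty^\top\nu_t/\varepsilon$. Then
$$u_{t+1}=\frac{u_t-\varepsilon}{1-\varepsilon u_t}+o(1).$$
The limiting map is increasing, fixes $\pm1$, and lies below the diagonal on $(-1,1)$. So $u_t\to1$ or $u_t\to-1$.

If $u_t\to-1$, then $\det M$ grows without bound, which is impossible. If $u_t\to1$, the prefactor in (A.7) tends to $(1+\varepsilon)/(1-\varepsilon)>1$. Then $1-\|\nu_t\|^2$ would grow without bound if it were ever positive, so it is always zero.

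By (A.7), every $g_t$ is then parallel to $\nu_t$, which implies $\nu_{t+1}=\nu_t=a$. Hence $g_0-g_\infty$ is parallel to $a$, and $a$ is an eigenvector of $B^\top B$. This is a contradiction. ∎

## B Proofs of Technical Lemmas

### B.1 Proof of Lemma A.1

Let $\Pi$ be the orthogonal projection onto $\mathcal A+\mathcal B$, a space of dimension $r+k-s$. We have $\Gamma=\Pi\Gamma\Pi$. If $W_l=\Pi W_l\Pi$ for all $l$, then every $M_l$ commutes with $\Pi$, so $\nabla_l=\Pi\nabla_l\Pi$. Thus GF and the GD segments stay in this linear space of weights, and $V$ preserves $\mathcal A+\mathcal B$.

The singular value bound is trivial if $V$ is singular. Otherwise, counting dimensions in $\mathcal A+\mathcal B$ gives $\dim(V\mathcal A\cap\mathcal B)\ge s$. So the row space of $X$ contains an $s$-dimensional space of vectors $v$ with $VAXv\in\mathcal B$. Each of them satisfies $\|Fv\|\ge\sigma_k(B)\sigma_m(V)\sigma_r(AX)\|v\|$. ∎

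### B.2 Proof of Lemma A.2

On the closed ball of radius $\rho$ in $\mathcal Y$, define
$$f(uY)=-\rho\,\frac{H(uT,Y)}{\|H(uT,Y)\|_F},\qquad u\in[0,1],\ Y\in\mathbb S_\rho .$$
This is well defined and continuous because $H(0,\cdot)$ is constant. By Brouwer's theorem, a continuous map from a closed Euclidean ball to itself has a fixed point. The image of $f$ lies in $\mathbb S_\rho$, so the fixed point has $u=1$. ∎

### B.3 Proof of Lemma A.3

The gradient formula gives $M_{l+1}^\top\nabla_{l+1}=\nabla_lM_l^\top$.

(a) This identity shows that $M_{l+1}^\top M_{l+1}-M_lM_l^\top$ is constant, and it starts at zero. While $M_1$ is invertible, $M_1^{-1}M_2^\top$ is therefore orthogonal, and
$$\tfrac d{dt}\log\det M_1=-\operatorname{tr}\big(M_1^{-1}M_2^\top M_{L:3}^\top\Gamma\big).$$
This gives the stated bound, so $\det M_1$ cannot vanish in finite time. All layers have the same singular values, so all are invertible.

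(b) One GD step changes $M_{l+1}^\top M_{l+1}-M_lM_l^\top$ by $\eta^2(\nabla_{l+1}^\top\nabla_{l+1}-\nabla_l\nabla_l^\top)$. Summing over layers and steps and using (A.2) gives the first claim.

If $P_t\le\sqrt L/4$, some layer has $\|W_l\|_F\le1/4$ and hence $\sigma_m^2(M_l)\ge9/16$. By the first claim and Weyl's inequality, every layer has $\sigma_m^2\ge9/16-1/8>1/4$. ∎

### B.4 Proof of Lemma A.4

The claim is trivial for $T=0$. By induction on $T$, we may assume $P_t\le\Lambda\sqrt L$ for $t<T$. Each $\nabla_l$ has rank at most $q$, so (A.1) gives
$$L\xi_t\le\sqrt q\sum_l\|\nabla_l\|_F\|M_l\|_2\le\sqrt q\,\|\nabla\ell\|\big(\Lambda\sqrt L+P_t\big).$$
Thus $\xi_t\le a\|\nabla\ell(W^{(t)})\|$, where $a=2\Lambda\sqrt{q/L}$. When $\xi_t>0$, (D) then yields
$$\Delta_t\le\frac{2(\xi_t-\xi_{t+1})}{\|\nabla\ell(W^{(t)})\|}\le2a\,\frac{\xi_t-\xi_{t+1}}{\xi_t}.$$

Let $\delta=a^2/(2\eta T)$. Let $t_1$ be the first $t\le T$ with $\xi_t\le\delta$, or $t_1=T$ if there is none. We split the steps into three groups.

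- For $t<t_1-1$, we have $\Delta_t\le2a\log(\xi_t/\xi_{t+1})$. These steps have total length at most $2a\log^+(\ell_0/\delta)$.
- Step $t_1-1$, if it exists, has length at most $2a$, since $\xi_{t_1}\ge0$.
- By (A.2) and $\xi_T\ge0$, the remaining steps have total length at most $\sqrt{2\eta T\delta}=a$.

Finally, $\ell_0/\delta=\eta LT\ell_0/(2q\Lambda^2)$. Adding the three bounds proves the lemma. ∎

### B.5 Proof of Lemma A.5

All implied constants depend only on $A,B,x,\rho$. Assume that the first $t$ steps satisfy (D), and work at $W^{(t)}$. Let $a=Ax/\|Ax\|$ and $h_l=M_{l:1}a$. By Lemma A.1, $h_L\in\mathcal B$. Since the loss is at most $\bar\ell$, we have $\|h_L\|=O(1)$.

Set $Q_0=I$ and take successive polar decompositions $M_lQ_{l-1}=Q_lS_l$, with $Q_l$ orthogonal and $S_l\succeq0$. Then $h_l=Q_lS_l\cdots S_1a$ and
$$S_{l+1}^2-S_l^2=Q_l^\top(M_{l+1}^\top M_{l+1}-M_lM_l^\top)Q_l .$$
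Let $C=S_1^2=M_1^\top M_1$. For small enough $c$, Lemma A.3(b) gives $\|S_l^2-C\|_2\le\delta:=1/(100L)$ for all $l$.

**Bound on the hidden vectors.** Put $\lambda=\max\{1,\|C\|_2\}$ and $u_l=\lambda^{(L-l)/2}\|h_l\|$. We claim that
$$\sum_{l=0}^{L-1}u_l^2=O(L).\tag{B.1}$$
This is immediate if $\lambda\le1+2/L$, since $\|M_l\|_2^2\le\lambda+\delta$. So assume $\lambda>1+2/L$.

The matrix $M_1$ fixes every vector orthogonal to $a$, so Lemma A.6 applies to $C$, with $\lambda_1=\lambda$. Let $\Pi=v_2v_2^\top$, or $\Pi=0$ if $p=1$. The matrix $E_l=S_l-S_1$ solves $S_lE_l+E_lS_1=S_l^2-C$. Since $S_1\succeq I$ on the range of $I-\Pi$, the matrix
$$E_l(I-\Pi)=\int_0^\infty e^{-\tau S_l}(S_l^2-C)(I-\Pi)e^{-\tau S_1}\,d\tau$$
has spectral norm at most $\delta$.

Hence $\hat S_l=S_1+\Pi E_l\Pi$ satisfies $\|S_l-\hat S_l\|_2\le2\delta$. It differs from $S_1$ only in its eigenvalue on $v_2$, which is $v_2^\top S_lv_2\in[0,\sqrt{\lambda_2+\delta}]$. In particular, $\|\hat S_l\|_2=\sqrt\lambda$.

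Define $\tilde h_l=\lambda^{-l/2}S_l\cdots S_1a$ and $\hat h_l=\lambda^{-l/2}\hat S_l\cdots\hat S_1a$. Then
$$p\le\|\hat h_l\|^2\le p+\Big(\frac{\lambda_2+\delta}\lambda\Big)^l,$$
and summing the geometric series gives
$$\sum_{l<L}\|\hat h_l\|^2\le Lp+\frac{2\lambda}{\lambda-\lambda_2}=Lp+\frac{2\lambda}{\lambda-1}\,p\le3Lp .$$
Let $\varrho^2=\frac1L\sum_{l<L}\|\tilde h_l\|^2$. Telescoping gives, for every $l\le L$,
$$\|\tilde h_l-\hat h_l\|\le2\delta\sum_{j<l}\|\tilde h_j\|\le\varrho/50 .$$
So $\varrho\le\sqrt{3p}+\varrho/50$, which implies $\varrho\le2\sqrt p$. Therefore $\|\tilde h_L\|\ge\sqrt p-\varrho/50\ge\varrho/3$. It follows that
$$\sum_{l<L}u_l^2=L\lambda^L\varrho^2\le9L\|h_L\|^2,$$
which proves (B.1). Since $u_0^2=\lambda^L$, (B.1) also bounds the weights.

**Descent.** Let $Z=(Z_1,\dots,Z_L)$ satisfy $\|Z\|\le1/\sqrt L$, and put $\zeta=\sum_l\|Z_l\|_F\le\sqrt L\|Z\|\le1$. Expand $(M_L+Z_L)\cdots(M_1+Z_1)a$. The term that takes $Z_l$ exactly for $l$ in a nonempty set $\mathcal I$, with smallest element $j$, has norm at most $2u_{j-1}\prod_{l\in\mathcal I}\|Z_l\|_F$.

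By (B.1), the terms of degree at least one have total norm at most
$$2e^\zeta\sum_ju_{j-1}\|Z_j\|_F=O(\sqrt L\,\|Z\|).$$
Those of degree at least two have total norm at most
$$2(e^\zeta-1)\sum_ju_{j-1}\|Z_j\|_F=O(L\|Z\|^2).$$
Since the residual is $O(1)$, we obtain $\|\nabla\ell\|=O(\sqrt L)$ and
$$\ell(W+Z)\le\ell(W)+\langle\nabla\ell,Z\rangle+O(L)\|Z\|^2 .$$
Take $Z=-\eta'\nabla\ell$ with $\eta'\le c/L$. For small enough $c$, this satisfies $\|Z\|\le1/\sqrt L$ and gives (D). The induction is complete. ∎

### B.6 Proof of Lemma A.6

The hypothesis says that $(I-aa^\top)(C-I)(I-aa^\top)=0$. Expanding this identity gives the formula for $C$. If $z=0$, there is nothing more to prove.

Otherwise, let $\hat z=z/\|z\|$. The vectors $a\pm\hat z$ are orthogonal, and each one that is nonzero is an eigenvector with eigenvalue $1+a^\top z\pm\|z\|$. The matrix $C$ is the identity on the orthogonal complement of their span. Finally, $a=\frac12(a+\hat z)+\frac12(a-\hat z)$, and the first summand has squared norm
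$$\frac{1+a^\top\hat z}2=\frac{\lambda_1-1}{\lambda_1-\lambda_2}.\qquad∎$$
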